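# Continual Mean Estimation Under User-Level Privacy: Arbitrary Arrivals and the Price of Continual Release

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samples with an unknown common mean arrive from users who may each return up to $m$ times. An estimate must be published after every arrival, under pure user-level $\varepsilon$-differential privacy (DP). George, Ramesh, Singh and Tyagi obtained error $\tilde O(1/\sqrt t+\sqrt{M_t}/t\varepsilon)$ at those times $t$ at which a diversity condition holds, where $M_t$ is the largest contribution of a user. With $n$ users, the factor hidden in their second term is at least $\log m\,\log^2 n$.

We reduce this factor to $\sqrt{\log m\,\log\log m}$ and prove that $\sqrt{\log m}$ is necessary. We also replace the diversity condition by a guarantee for every arrival pattern. At each time, our algorithm is within a constant of the best single-release estimator with privacy parameter of order $\varepsilon/\log m$. The main tool is an online mechanism that is pure DP on all inputs, yet on independent samples needs roughly the noise of advanced composition.

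## 1 Introduction

A service that publishes running statistics sees the same people many times, and should protect everything that each of them contributes. George, Ramesh, Singh and Tyagi [GRST22] studied this requirement for the estimation of a population mean. Their algorithm is optimal up to logarithmic factors when all users have contributed equally, and they asked what happens for unequal contributions. Their bounds also leave open whether continual release costs anything compared with a single release. This paper addresses both questions.

### 1.1 Problem formulation and some heuristics

At time $t$, user $u_t$ supplies an independent sample $x_t\sim\mathrm{Ber}(\mu)$, and the algorithm publishes $\hat\mu_t$. Let $m_u(t)\le m$ count the samples of user $u$ so far, and let $M_t=\max_u m_u(t)$.

The algorithm of [GRST22] maintains private running sums, and inherits the logarithmic factors of continual counting. But a population mean does not move, so it suffices to refresh the estimate whenever its error can be halved. We will arrange that each user takes part in only $O(\log m)$ halvings. Splitting the privacy budget among them would cost a factor $\log m$.

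To do better, note that accuracy is needed only on independent samples. On such data, a user's realized privacy loss behaves like a random walk, and grows as the square root of the number of releases. One would like to drop the few users whose loss becomes large. However, this loss depends on the data of everyone else, so the decision to drop a user can itself leak information. Overcoming this obstacle under pure DP is our main technical step.

### 1.2 Summary of contributions

Put $L=\lceil\log_2(2m)\rceil$ and
$$
D_t(\alpha)=\sum_u\min\left\{m_u(t)\alpha^2,\ \ \varepsilon\alpha\sqrt{\frac{m_u(t)}{L\ln L}},\ \ \frac{\varepsilon}{L}\right\}. \tag{1}
$$

**Main Result** (Theorem 3.4). *There are an absolute constant $C$ and a user-level $\varepsilon$-DP algorithm with the following guarantee. For every arrival pattern, every time $t$ and every $\alpha$ with $D_t(\alpha)\ge C\ln(2/\delta)$, we have $|\hat\mu_t-\mu|\le\alpha$ with probability at least $1-\delta$.*

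The algorithm needs no bound on the number of users or the length of the stream. For constant $\delta$, its specialization to the setting of [GRST22] (Corollary 3.5) compares as follows, up to absolute constants.

| | Factor multiplying $\sqrt{M_t}/t\varepsilon$ | Required size of $t/M_t$ |
|---|---|---|
| [GRST22, Appendix E.2] | at least $\log m\,\log^2n$ | $\log m\,\log(M_t\log m)/\varepsilon$ |
| This paper | $\sqrt{\log m\,\log\log m}$ | $\log m/\varepsilon$ |
| Necessary for round-robin arrivals | $\sqrt{\log m}$ | $\log m/\varepsilon$ |

Theorem 5.1 shows that the condition on (1), with its factors of $L$ and $\ln L$ deleted, is necessary for every arrival pattern, even for one release. Theorem 5.2 proves the $\sqrt{\log m}$ lower bound. A gap of $\sqrt{\log\log m}$ remains for pure DP. For concentrated DP we close it.

### 1.3 Prior work

The closest work is [GRST22], from which we take the model and the idea of withholding samples until they can be used in blocks. Kalinin et al. [KNRL26] adapt that scheme to approximate DP and matrix factorizations, retaining a diversity condition. User-level continual counting is studied in [DLY23, AAJKW26]. Lower bounds for continual release on worst-case streams appear in [JRSS23, BDL26, HL26]; they do not cover independent samples with a fixed mean.

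For one release, equal contributions are treated in [LSY+20, LSA+21]. Cummings et al. [CFMT22] treat unequal contributions and prove optimality among unbiased estimators up to logarithmic factors. Our weights, like theirs, pass from linear to square-root growth in the number of samples. Repeated clipping around an improving estimate is used in [BDKU20]. Theorem 5.1 follows the approach to private testing of [CKMSU19, ASZ21]. Theorem 5.2 applies the fingerprinting method [BUV14, DSSUV15, CWZ23], with time scales in the role of coordinates.

When all data are available at once, pure DP is known to improve on basic composition, both for mean estimation [BKSW19, HKM22] and for query release [Fit26]. The constructions in [BCSZ18, Fit26] make a likelihood Lipschitz in the data and then normalize over all complete outputs. That normalization is unavailable when the data arrive online. Dropping users who exhaust a budget is the idea of individual privacy filters [FZ21]; our filters are signed and depend on a hidden variable.

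### 1.4 Organization

Section 2 fixes the model, and Section 3 develops the algorithm. Section 4 gives two extensions, Section 5 the lower bounds, and Section 6 the remaining questions. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Problem setup

Throughout, $m\ge2$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. The letter $\delta$ always denotes a failure probability. As in the analysis of [GRST22], the arrival pattern $(u_t)$ is fixed and public, and accuracy is measured at each given time. The algorithm learns the pattern only as it unfolds. We write $\Pi_I$ for projection onto an interval $I$, and $\|X\|_4=(\mathbb EX^4)^{1/4}$.

### 2.2 Differential privacy

Two streams with the same pattern are *neighbors* if they differ only in the samples of one user. An algorithm is *user-level $\varepsilon$-DP* if the probability of any event about its output sequence changes by a factor of at most $e^\varepsilon$ between neighbors. This is required for all sample values. We use the standard facts that privacy parameters add under adaptive composition and are preserved by post-processing.

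An algorithm is *$\rho$-zCDP* if the Rényi divergence of every order $r>1$ between its output laws on neighbors is at most $\rho r$. These parameters also add, and $\varepsilon$-DP implies $\varepsilon^2/2$-zCDP [BS16].

### 2.3 Hyperbolic secant noise

The variables $W_0,W_1,\dots$ are independent with density $1/(\pi\cosh w)$. The logarithm of this density is $1$-Lipschitz, so adding $W_0$ to a statistic of sensitivity $a$ is $a$-DP. The density is at most $(2/\pi)e^{-|w|}$, which gives $\|W_j\|_4\le3$.

## 3 Algorithm

We first describe one halving step, then a way to perform many steps privately, and finally their scheduling. The parameters are
$$
J=2L,\quad \tau=\frac{\varepsilon}{100},\quad a=\frac{\tau}{10\sqrt{J\ln J}},\quad h=\frac{\tau}{4000J},\quad \sigma=\frac ha,\quad \gamma=\frac1{100J}.
$$
Since $J\ge4$ and $\ln J\le\sqrt J$,
$$
a\le\sigma\le\frac1{400J^{1/4}}. \tag{2}
$$
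Define
$$
\phi(s)=\min\{s^2,as,h\},\qquad H_t^U(\alpha)=\sum_{u\in U}\phi\big(\alpha\sqrt{m_u(t)}\big).
$$
When $U$ contains all users, $H_t^U(\alpha)$ is within absolute constant factors of $D_t(\alpha)$.

**One halving step: Centered clipping.** Suppose that $c\in[0,1]$ is the current estimate and that a user holds $b$ fresh samples with sum $B$. We clip at a constant multiple of $\sqrt b$ and subtract the expectation under $c$. No union bound over users is then needed. Let
$$
\psi(B)=\Pi_{[-4,4]}\left(\frac{B-bc}{\sqrt b}\right),\qquad 
\xi_{b,c}(B)=\frac{\psi(B)-\mathbb E_{B^*\sim\mathrm{Bin}(b,c)}\psi(B^*)}{8}\in[-1,1].
$$

**Lemma 3.1.** *If $B\sim\mathrm{Bin}(b,\mu)$, then $\mathbb E\,\xi_{b,c}(B)=\kappa\sqrt b\,(\mu-c)/8$ for some $\kappa\in[0,1]$. If $\sqrt b\,|\mu-c|\le1$, one can take $\kappa\ge15/16$.*

The proof is in Appendix C. A noisy weighted sum of these statistics therefore removes most of the error in $c$.

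**Many steps under pure privacy: Hidden filters.** Consider $J$ rounds. In round $j$, user $u$ submits $z_{uj}\in[-a,a]$, a function of that user's data and the earlier outputs $y_{<j}$. We want to imitate the *reference process*
$$
y_j=\sum_uz_{uj}+W_j. \tag{3}
$$
Its worst-case privacy loss is of order $Ja$, which is too large.

For every sign vector $\theta\in\{\pm1\}^J$, give each user a walk that freezes on leaving $(-\tau,\tau)$:
$$
G_{u0}=0,\qquad w_{uj}=\mathbf 1\{|G_{u,j-1}|<\tau\},\qquad G_{uj}=G_{u,j-1}+\theta_jw_{uj}z_{uj}.
$$
The filtered sum $S_j(\theta)=\sum_uw_{uj}z_{uj}$ depends on $\theta$ only through $\theta_{<j}$. Set
$$
V_j=2^{-J}\sum_\theta\exp\Big(\sum_{i\le j}\theta_i\big(y_i-S_i(\theta)\big)\Big)
=2^{-J}\sum_\theta\exp\Big(\sum_{i\le j}\theta_iy_i-\sum_uG_{uj}(\theta)\Big), \tag{4}
$$
and let $\nu_j$ be the distribution on $\theta$ proportional to the summand.

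One user has little influence on $V_j$, because that user's walk is bounded. Algorithm 1 makes the density of $y_{\le j}$ a fixed multiple of $1/V_j$, and assigns the leftover probability to halting. The parameter $\gamma$ makes the halting probability private as well.

> **Algorithm 1: Filtered mechanism.** In round $j=1,\dots,J$:
>
> 1. Compute $A_j^\pm=\mathbb E_{\theta\sim\nu_{j-1}}e^{\pm S_j(\theta)}$ and $p_j=\sqrt{(1-\gamma)/(A_j^+A_j^-)}$.
> 2. With probability $p_j$, output $y_j=\frac12\ln(A_j^+/A_j^-)+W_j$.
> 3. Otherwise output $\perp$ and halt.

Cauchy–Schwarz gives $A_j^+A_j^-\ge1$, so $p_j<1$.

Call the inputs *regular* if $z_{uj}=z_{uj}(X_{uj},y_{<j})$ for independent random variables $X_{uj}$, and the following holds. There are constants $h_{uj}\in[0,h]$ with $\sum_uh_{uj}\le1$, and functions $e_j=e_j(y_{<j})$, such that for every fixed $y_{<j}$,
$$
|z_{uj}|\le\min\{a,\sqrt{h_{uj}}\},\qquad |\mathbb Ez_{uj}|\le h_{uj}|e_j|. \tag{5}
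$$

**Theorem 3.2** (proof in Appendix B). *Algorithm 1 is user-level $13\tau$-DP. Suppose also that its inputs are regular. Let $k\le J$, and let $\mathcal E\subseteq\mathbb R^k$ be a measurable set on which $\sum_{j\le k}e_j^2\le48^2J$. Then*
$$
Q(\mathcal E)\ge0.99\,P(\mathcal E)^2.
$$
*Here $Q(\mathcal E)$ is the probability that Algorithm 1 completes $k$ rounds with $y_{\le k}\in\mathcal E$, and $P(\mathcal E)$ is the probability that $y_{\le k}\in\mathcal E$ in the reference process.*

**Arbitrary user order: Withholding until the error can be halved.** The next algorithm performs a round as soon as the unused samples carry one unit of information, as measured by $\phi$. Several rounds may occur at the same time instant.

> **Algorithm 2: Estimation over $J$ scales.** The input is a set of users $U$ and a scale $\alpha_0\in\{\sigma,\sigma/2,\sigma/4,\dots\}$. At least $N=\lceil1/\phi(\alpha_0)\rceil$ users of $U$ must already have arrived. Put $\alpha_j=2^{-j}\alpha_0$.
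>
> *Round 0.* Use one sample from each of $N$ users. With $\bar x$ their average, set $c_1=\Pi_{[0,1]}(\bar x+\alpha_0W_0)$.
>
> *Round $j=1,\dots,J$.* Let $r_u$ count the currently unused samples of user $u$.
>
> 1. Wait until $\sum_{u\in U}\phi(\alpha_j\sqrt{r_u})\ge1$. Choose an inclusion-minimal set of users whose terms sum to at least $1$.
> 2. From each chosen user take $b_{uj}=\min\{r_u,(\sigma/\alpha_j)^2\}$ unused samples, with sum $B_{uj}$.
> 3. For these users put $s_{uj}=\alpha_j\sqrt{b_{uj}}$, $\ \Phi_j=\sum_u\phi(s_{uj})$ and $h_{uj}=\phi(s_{uj})/\Phi_j$.
> 4. Submit $z_{uj}=(h_{uj}/s_{uj})\,\xi_{b_{uj},c_j}(B_{uj})$ to Algorithm 1. For all other users, $b_{uj}=s_{uj}=h_{uj}=z_{uj}=0$.
> 5. Set $c_{j+1}=\Pi_{[0,1]}(c_j+8\alpha_jy_j)$, or $c_{j+1}=c_j$ if Algorithm 1 has halted.
>
> At every time, report the latest $c_j$.

Users and samples are chosen by a fixed rule that looks only at the arrival pattern. The whole schedule is therefore independent of the sample values.

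**Theorem 3.3** (proof in Appendix C). *Algorithm 2 is user-level $14\tau$-DP. If it has started by time $t$, and $\alpha>\alpha_J$ satisfies $H_t^U(\alpha)\ge3$, then its error at time $t$ is at most $384\alpha$ with probability at least $24/25$.*

**The full algorithm: Retiring old users.** Once the population has grown by a factor $2m$, the newcomers carry at least as much information as all earlier users. The earlier users can then be retired, which is why $O(\log m)$ scales suffice. A median raises the success probability.

> **Algorithm 3: Continual mean estimation.** Assign each new user independently and uniformly to one of $K=\lceil10\ln(2/\delta)\rceil$ groups. Let $n_{-1}=0$ and $n_i=(2m)^i\lceil1/h\rceil$ for $i\ge0$. In each group, number the users by first arrival and do the following.
>
> 1. Report $1/2$ until user $n_0$ arrives.
> 2. When user $n_i$ arrives, start a new copy of Algorithm 2 on $U_i=\{n_{i-1}+1,\dots,n_{i+1}\}$, treating all their samples as unused. Take the smallest $\alpha_0\in\{\sigma,\sigma/2,\dots\}$ with $(n_i-n_{i-1})\phi(\alpha_0)\ge1$.
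> 3. Report the estimate of this copy until user $n_{i+1}$ arrives.
>
> Publish a median $\hat\mu_t$ of the $K$ reports.

The scale in step 2 exists because $\phi(\sigma)=h$ and $n_i-n_{i-1}\ge1/h$. Since $2^J\le16m^2$, a round takes $O(m^2)$ real-arithmetic operations per participating user.

**Theorem 3.4** (proof in Appendix D). *Algorithm 3 is user-level $\varepsilon$-DP. There is an absolute constant $C$ such that, for every arrival pattern, $\mu\in[0,1]$, time $t$ and $\alpha>0$,*
$$
D_t(\alpha)\ge C\ln(2/\delta)\quad\Longrightarrow\quad\Pr(|\hat\mu_t-\mu|>\alpha)\le\delta.
$$

**Corollary 3.5.** *For any $M\ge1$, let $t_M=\sum_u\min\{m_u(t),M\}$. If $t_M/M\ge CL\ln(2/\delta)/\varepsilon$, then with probability at least $1-\delta$,*
$$
|\hat\mu_t-\mu|\le\sqrt{\frac{C\ln(2/\delta)}{t_M}}+\frac{C\sqrt{M L\ln L}\,\ln(2/\delta)}{t_M\,\varepsilon}.
$$

*Proof.* Each summand of (1) is a concave nondecreasing function of $m_u(t)$ that vanishes at zero. Hence
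$$
D_t(\alpha)\ge\frac{t_M}{M}\min\Big\{M\alpha^2,\ \varepsilon\alpha\sqrt{M/(L\ln L)},\ \varepsilon/L\Big\}.
$$
Apply Theorem 3.4 with $\alpha$ equal to the stated bound. ∎

Taking $M=M_t$ gives $t_M=t$ and the comparison in Section 1.2. The hypothesis then follows from the diversity condition of [GRST22], up to its absolute constant.

Theorem 3.4 also covers patterns where that condition fails. Take the profile $m_u(t)=\lceil n/u\rceil$, $u\le n$, considered in [CFMT22], with $m=n$ and fixed $\varepsilon,\delta$. Here $t/M_t=\Theta(\log n)$ is too small for diversity. But the users with $u\ge\sqrt n$ hold a constant fraction of the samples. For large $n$ and $\alpha=O(1/\sqrt t)$, their summands in (1) equal $m_u(t)\alpha^2$. The error is therefore $O(1/\sqrt t)$, the non-private rate.

## 4 Extensions

**Bounded samples.** For independent samples in $[0,1]$ with common mean $\mu$, replace each $x_t$ by a $\mathrm{Ber}(x_t)$ bit. The bits are independent $\mathrm{Ber}(\mu)$ variables, and neighboring streams can be coupled to give neighboring bit streams. Theorem 3.4 thus holds unchanged.

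**Concentrated DP.** *Under $\varepsilon^2/2$-zCDP, Theorem 3.4 and Corollary 3.5 hold with $L$ in place of $L\ln L$.*

To see this, take $a=\tau/(10\sqrt J)$, and replace Algorithm 1 by (3) with standard Gaussian noise. Each round has sensitivity $2a$ and so is $2a^2$-zCDP [BS16]. A user belongs to at most two copies of Algorithm 2, so the total is at most $2(2Ja^2+a^2/2)\le\varepsilon^2/2$. The bounds (2) and $\|W_j\|_4\le3$ still hold. The utility proofs in Appendices C and D therefore apply, with the appeal to Theorem 3.2 omitted.

## 5 Lower bound

Both theorems of this section are proved in Appendix E. The first shows that the three regimes in (1) are inherent.

**Theorem 5.1.** *Fix an arrival pattern, a time $t$, $\alpha\in(0,1/6]$ and $\delta\le1/4$. Suppose a user-level $\varepsilon$-DP estimator based on the first $t$ samples has error at most $\alpha$ with probability at least $1-\delta$, for every $\mu$. Then*
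$$
\sum_u\min\big\{m_u(t)\alpha^2,\ \varepsilon\alpha\sqrt{m_u(t)},\ \varepsilon\big\}\ge\frac{\ln(1/\delta)}{144}.
$$

Compare this with (1), using $\sqrt{L\ln L}\le L$. For an absolute constant $C'$, whenever some single-release $\varepsilon/(C'L)$-DP estimator attains $(\alpha,\delta)$ at time $t$, Algorithm 3 attains $(C'\alpha,\delta)$.

This also addresses the question in [GRST22] about excessive samples from one user. Neither the necessary nor the sufficient condition changes when every user is limited to $\lceil\alpha^{-2}\rceil$ samples.

The second theorem shows that releases at different times compete for one budget.

**Theorem 5.2.** *Let $n$ users arrive in round-robin order. Put $\ell=1+\lfloor\log_4m\rfloor$ and $t_j=4^jn$ for $0\le j<\ell$. Suppose a continual algorithm is user-level $\varepsilon$-DP, or merely $\varepsilon^2/2$-zCDP, and satisfies $\Pr(|\hat\mu_{t_j}-\mu|>\beta_j)\le1/4$ for all $\mu$ and $j$, where $\beta_j>0$. Then*
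$$
\sum_{j<\ell}\frac1{4^j\beta_j^2}\le45^2(1+n\varepsilon)^2.
$$
*In particular, if $n\varepsilon\ge1$, then for at least half of the indices $j$,*
$$
\beta_j\ge\frac{\sqrt\ell}{128}\cdot\frac{\sqrt{M_{t_j}}}{t_j\varepsilon}.
$$

For one release with $n\gtrsim\log m/\varepsilon$, the winsorized mean of [LSA+21] needs only a factor $O(\sqrt{\log n})$ in this position. Continual release is thus strictly harder, for example when $\varepsilon=1/\log m$ and $n$ is a large multiple of $\log^2m$.

Finally, the standard packing argument gives the required number of users. Suppose $n$ users suffice for error $\alpha$ with probability $3/4$. The intervals of radius $\alpha$ around the points $0,3\alpha,6\alpha,\dots$ of $[0,1]$ are disjoint, and there are at least $1/(3\alpha)$ of them. By group privacy, each receives probability at least $\frac34e^{-n\varepsilon}$ on any fixed stream. Hence $n\ge\varepsilon^{-1}\ln(1/(4\alpha))$. Even error $m^{-1/4}$ therefore needs $\Omega(\log m/\varepsilon)$ users as $m\to\infty$.

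## 6 Discussion

The price of continual release is $\Theta(\sqrt{\log m})$ under concentrated DP. Under pure DP it lies between $\sqrt{\log m}$ and $\sqrt{\log m\log\log m}$, up to constants. The extra factor comes from making frozen walks rare in Algorithm 1, and we do not know whether it is necessary. We have not optimized the constants. It would also be useful to reduce the $O(m^2)$ cost per user and to protect the arrival pattern itself.

## A Useful inequalities

**(A1) Hoeffding.** If $|X|\le b$, then $\mathbb Ee^{s(X-\mathbb EX)}\le e^{s^2b^2/2}$ for all real $s$. Hence, for independent $X_i$ with $|X_i|\le b_i$ and $\sum b_i^2\le1$, the centered sum $S$ satisfies $\Pr(|S|>x)\le2e^{-x^2/2}$, and so $\|S\|_4\le2$.

**(A2) Chernoff.** A sum $S$ of independent $[0,1]$-valued variables satisfies $\Pr(S\le\mathbb ES/2)\le e^{-\mathbb ES/8}$.

**(A3) Donsker–Varadhan and Pinsker.** For bounded $g$, we have $\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^g$. Also, $\mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2}$.

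**(A4) Properties of $\phi$.** The function $x\mapsto\phi(\alpha\sqrt x)$ is concave, nondecreasing and zero at zero, and hence subadditive. By (2), $\phi(s)=h$ for $s\ge\sigma$, and $\phi(s)=\min\{s^2,as\}$ for $s\le\sigma$. For $\rho\in[0,1]$, it follows that
$$
\phi(\rho s)\ge\rho^2\phi(s)\ \text{ for all }s\ge0,\qquad \phi(\rho s)\le\rho\,\phi(s)\ \text{ for }0\le s\le\sigma.
$$

## B Filtered mechanism: Proof of Theorem 3.2

Under $\nu_{j-1}$, the sign $\theta_j$ is uniform and independent of $\theta_{<j}$. Therefore
$$
\frac{V_j}{V_{j-1}}=\mathbb E_{\nu_{j-1}}\cosh(y_j-S_j)=\frac{e^{y_j}A_j^-+e^{-y_j}A_j^+}{2}
=\sqrt{A_j^+A_j^-}\,\cosh\Big(y_j-\tfrac12\ln\frac{A_j^+}{A_j^-}\Big).
$$
So, given the data and $y_{<j}$, the density of continuing with output $y_j$ is $\pi^{-1}\sqrt{1-\gamma}\;V_{j-1}/V_j$. Since $V_0=1$, the density of completing $j$ rounds with outputs $y_{\le j}$ is
$$
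q_j(y_{\le j})=\frac{(1-\gamma)^{j/2}}{\pi^j\,V_j}. \tag{6}
$$
The transcript $(y_{<j},\perp)$ has density $q_{j-1}(y_{<j})(1-p_j)$.

**Privacy.** Fix the outputs and change the data of one user $u$. For every $\theta$, the inputs and walks of all other users are unchanged. Also, $|G_{uj}|\le\tau+a$ always. By (4), each summand of $V_j$ changes by a factor of at most $e^{2(\tau+a)}$. The same holds for $q_j$, while $\nu_j(\theta)$ changes by a factor of at most $e^{4(\tau+a)}$.

It remains to control $1-p_j$. For independent $\theta,\theta'\sim\nu_{j-1}$, symmetry gives $A_j^+A_j^-=\mathbb E\cosh(S_j(\theta)-S_j(\theta'))$. Thus, with $f(x)=\cosh x-1+\gamma$,
$$
1-p_j=1-(1+F_j)^{-1/2},\qquad F_j=\frac{\mathbb Ef\big(S_j(\theta)-S_j(\theta')\big)}{1-\gamma}.
$$
Writing $v=\cosh x-1$, we have $f'(x)^2=v^2+2v\le(v+\gamma)^2/\gamma$. So $\ln f$ is $\gamma^{-1/2}$-Lipschitz.

User $u$ contributes $(w_{uj}(\theta)-w_{uj}(\theta'))z_{uj}\in[-a,a]$ to the argument of $f$. Taking the change in $\nu_{j-1}$ into account, $F_j$ changes by a factor of at most $\exp(8(\tau+a)+2a/\sqrt\gamma)$. The map $F\mapsto1-(1+F)^{-1/2}$ is increasing, concave and zero at zero, so $1-p_j$ changes by no larger a factor.

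The privacy loss of every transcript is therefore at most
$$
10(\tau+a)+\frac{2a}{\sqrt\gamma}=10\tau+\frac{\tau}{\sqrt{J\ln J}}+\frac{2\tau}{\sqrt{\ln J}}\le13\tau.
$$

**Utility.** All sums over $j$ below run over $1\le j\le k$.

*Reduction to fixed signs and noise.* Regard $P$ and $Q$ as joint laws of the data and the outputs, and put $W_j=y_j-\sum_uz_{uj}$. By (6), their density ratio on transcripts that have not halted is
$$
R=\frac{dP}{dQ}=(1-\gamma)^{-k/2}\frac{V_k}{\prod_j\cosh W_j}.
$$
Cauchy–Schwarz gives $P(\mathcal E)^2\le Q(\mathcal E)\,\mathbb E_P[\mathbf 1_{\mathcal E}R]$. Moreover,
$$
\frac{V_k}{\prod_j\cosh W_j}=\sum_\theta\frac{2^{-J}e^{\sum_j\theta_jW_j}}{\prod_j\cosh W_j}\;e^{\Lambda(\theta)},\qquad 
\Lambda(\theta)=\sum_{u,j}(1-w_{uj})\theta_jz_{uj}.
$$
The coefficients of $e^{\Lambda(\theta)}$ sum to one and depend only on $W=(W_j)$. Under $P$, this vector is independent of the data. Since $(1-\gamma)^{k/2}\ge0.995$, it suffices to prove, for every fixed $\theta$ and $W$, that
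$$
\mathbb E\big[\mathbf 1_{\mathcal E}e^{\Lambda(\theta)}\big]\le1.001, \tag{7}
$$
where the expectation is over the data.

*Separating drift and fluctuation.* Let $\mathcal F_j$ be generated by the $X_{ui}$ with $i\le j$. With $\theta$ and $W$ fixed, both $y_{<j}$ and $w_{uj}$ are $\mathcal F_{j-1}$-measurable. Put
$$
\Delta_{uj}=\theta_j\big(z_{uj}-\mathbb E[z_{uj}\mid\mathcal F_{j-1}]\big).
$$
Given $\mathcal F_{j-1}$, these variables are independent across users. By (5) and (A1),
$$
\mathbb E[e^{s\Delta_{uj}}\mid\mathcal F_{j-1}]\le\exp\big(s^2\min\{a^2,h_{uj}\}/2\big). \tag{8}
$$
Define the constants
$$
v_u=\sum_jh_{uj},\qquad d_u=48\sqrt J\Big(\sum_jh_{uj}^2\Big)^{1/2},\qquad \omega_u=2(v_u+d_u).
$$
We have $d_u\le48Jh\le\tau/2$ and $\omega_u\le98Jh\le1$. Also, $d_u\le48\sqrt J\,v_u$ and $\sum_uv_u\le J$, so $\sum_u\omega_u\le98J^{3/2}$. On $\mathcal E$, (5) and Cauchy–Schwarz give
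$$
\sum_j\big|\mathbb E[z_{uj}\mid\mathcal F_{j-1}]\big|\le d_u. \tag{9}
$$

Let $I_u=1-w_{uk}$. A frozen walk stays frozen, so $1-w_{uj}\le I_u$ for $j\le k$. Set
$$
\Xi=\sum_{u,j}(1-w_{uj})(\Delta_{uj}-h_{uj}).
$$
Iterating (8) with $s=2$ gives $\mathbb Ee^{2\Xi}\le1$. By (9), we have $\Lambda(\theta)\le\Xi+\frac12\sum_u\omega_uI_u$ on $\mathcal E$. Cauchy–Schwarz now yields
$$
\mathbb E\big[\mathbf 1_{\mathcal E}e^{\Lambda(\theta)}\big]^2\le\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_ue^{\omega_uI_u}\Big]. \tag{10}
$$

*Few walks freeze.* Take $s=\tau/(2Ja^2)$. By (8),
$$
Y_{uj}=e^{-js^2a^2/2}\cosh\Big(s\sum_{i\le j}w_{ui}\Delta_{ui}\Big)
$$
is a nonnegative supermartingale with $Y_{u0}=1$.

On $\mathcal E\cap\{I_u=1\}$ we have $|G_{uk}|\ge\tau$, so (9) gives $|\sum_jw_{uj}\Delta_{uj}|\ge\tau/2$. On this event,
$$
Y_{uk}\ge\tfrac12\exp\Big(\frac{\tau^2}{8Ja^2}\Big)=\tfrac12J^{12.5}.
$$
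Hence, on $\mathcal E$,
$$
e^{\omega_uI_u}\le1+2\omega_uI_u\le1+4\omega_uJ^{-12.5}Y_{uk}.
$$
The variables $Y_{uj}$ are independent across $u$ given $\mathcal F_{j-1}$. So $\prod_u(1+4\omega_uJ^{-12.5}Y_{uj})$ is also a supermartingale. The right side of (10) is therefore at most
$$
\prod_u(1+4\omega_uJ^{-12.5})\le\exp(392J^{-11})\le1.001,
$$
because $J\ge4$. This proves (7). ∎

## C Estimation over $J$ scales

### C.1 Proof of Lemma 3.1

Let $g(p)=\mathbb E_{B\sim\mathrm{Bin}(b,p)}\psi(B)$. Then
$$
g'(p)=b\,\mathbb E[\psi(B'+1)-\psi(B')],\qquad B'\sim\mathrm{Bin}(b-1,p).
$$
Each increment of $\psi$ lies in $[0,1/\sqrt b]$, so $0\le g'\le\sqrt b$.

Suppose that $\sqrt b\,|p-c|\le1$. By Chebyshev's inequality, $|B'-(b-1)p|\le2\sqrt b$ with probability at least $15/16$. In that case both $B'$ and $B'+1$ lie within $3\sqrt b+1\le4\sqrt b$ of $bc$, and the increment equals $1/\sqrt b$. So $g'(p)\ge\frac{15}{16}\sqrt b$. Apply the mean value theorem to $g(\mu)-g(c)$. ∎

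### C.2 Proof of Theorem 3.3

**Privacy.** The statistic $\bar x/\alpha_0$ has sensitivity $1/(N\alpha_0)\le\phi(\alpha_0)/\alpha_0\le a$, so round 0 is $a$-DP.

For $j\ge1$, (A4) gives $\phi(s_{uj})=\phi(\alpha_j\sqrt{r_u})$ for each chosen user. By minimality, $1\le\Phi_j\le1+h\le2$. Hence $h_{uj}\le\min\{s_{uj}^2,as_{uj},h\}$, and for each chosen user
$$
|z_{uj}|\le h_{uj}/s_{uj}\le\min\{a,\sqrt{h_{uj}}\}. \tag{11}
$$
Given $c_1$, the input $z_{uj}$ depends only on the samples of $u$ and on $y_{<j}$. Theorem 3.2 and composition give privacy parameter $a+13\tau\le14\tau$.

**Utility.** Let $k$ be the last round scheduled by time $t$. It is determined by the arrival pattern.

*The schedule keeps up.* We show that $\alpha_k<2\alpha$. This is immediate if $k=J$, so let $k<J$.

Put $b_{u0}=1$ and $s_{u0}=\alpha_0$ for the users of round 0, and zero for the others. Then $\Phi_0:=\sum_u\phi(s_{u0})\le2$. At time $t$ we have $m_u(t)=r_u+\sum_{i\le k}b_{ui}$, and round $k+1$ is still waiting. Since $s_{ui}\le\sigma$, (A4) gives
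$$
H_t^U(\alpha_{k+1})\le\sum_u\phi(\alpha_{k+1}\sqrt{r_u})+\sum_{i=0}^k\sum_u\phi(2^{i-k-1}s_{ui})
<1+\sum_{i=0}^k2^{i-k-1}\Phi_i<3.
$$
As $H_t^U$ is nondecreasing and $H_t^U(\alpha)\ge3$, we get $\alpha_{k+1}<\alpha$, as claimed.

*The reference process is accurate.* Run Algorithm 2 with (3) in place of Algorithm 1, and put $e_j=(\mu-c_j)/(8\alpha_j)$. Each round uses fresh samples. By Lemma 3.1, the mean of $z_{uj}$ given the past is
$$
\kappa_{uj}h_{uj}e_j,\qquad\kappa_{uj}\in[0,1]. \tag{12}
$$
If $|e_j|\le48J^{1/4}$, then (2) gives $\sqrt{b_{uj}}\,|\mu-c_j|\le8\sigma|e_j|\le1$, and so $\kappa_{uj}\ge15/16$.

Let $\zeta_j=y_j-\sum_u\kappa_{uj}h_{uj}e_j$. By (11), $\sum_uh_{uj}=1$ and (A1), we have $\|\zeta_j\|_4\le2+3=5$. Projection onto $[0,1]$ does not increase the error, so $|e_{j+1}|\le2|e_j-y_j|$. Consequently,
$$
|e_j|\le48J^{1/4}\quad\Longrightarrow\quad|e_{j+1}|\le|e_j|/8+2|\zeta_j|. \tag{13}
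$$
Since $N\alpha_0^2\ge1$, (A1) also gives $\|c_1-\mu\|_4\le5\alpha_0$, that is, $\|e_1\|_4\le5/4$.

Define $\bar e_1=|e_1|$ and $\bar e_{j+1}=\bar e_j/8+2|\zeta_j|$. By induction, $\|\bar e_j\|_4\le12$. Two applications of Markov's inequality show that, with probability at least $127/128$,
$$
\sum_{j\le k}\bar e_j^{\,4}\le48^4J\qquad\text{and}\qquad\bar e_{k+1}\le48.
$$
On this event $\bar e_j\le48J^{1/4}$ for $j\le k$, so (13) gives $|e_j|\le\bar e_j$ for all $j\le k+1$. By Cauchy–Schwarz, the event
$$
\mathcal E=\Big\{\sum_{j\le k}e_j^2\le48^2J,\ \ |e_{k+1}|\le48\Big\}
$$
therefore has $P(\mathcal E)\ge127/128$.

*Transfer to the private process.* Given $c_1$, the inputs are regular by (11) and (12), with $X_{uj}=B_{uj}$. Theorem 3.2 and Jensen's inequality give
$$
Q(\mathcal E)\ge0.99\,\mathbb E\big[P(\mathcal E\mid c_1)^2\big]\ge0.99\,(127/128)^2>24/25.
$$
On $\mathcal E$, the error is $|c_{k+1}-\mu|\le384\alpha_{k+1}<384\alpha$. ∎

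## D Full algorithm: Proof of Theorem 3.4

**Privacy.** Condition on the assignment to groups, which does not depend on the data. Each user belongs to one group and to at most two of its sets $U_i$. By Theorem 3.3, the privacy parameter is at most $28\tau\le\varepsilon$.

**Utility.**

*One group.* Suppose that the users $\mathcal G$ of a group satisfy $H_t^{\mathcal G}(\alpha)\ge6$. Since $\phi\le h$, at least $n_0$ of them have arrived. Let copy $i$ be the one in use, and put $N_i=n_i-n_{i-1}$. Then $N_i\ge mn_{i-1}$ and $n_{i+1}\le4mN_i$.

By (A4), the retired users contribute at most $n_{i-1}m\phi(\alpha)\le N_i\phi(\alpha)$ to $H_t^{\mathcal G}(\alpha)$. The users of $U_i$ contribute at least this much, since $N_i$ of them have arrived. Hence $H_t^{U_i}(\alpha)\ge3$.

The choice of $\alpha_0$ gives $N_i\phi(\alpha_0/2)<1$. Using (A4) and $2^J\ge4m^2$,
$$
H_t^{U_i}(\alpha_J)\le4mN_i\,\phi(\sqrt m\,\alpha_J)\le8m^{3/2}2^{-J}N_i\,\phi(\alpha_0/2)<2.
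$$
So $\alpha>\alpha_J$. By Theorem 3.3, the group's report has error at most $384\alpha$ with probability at least $24/25$.

*The median.* Write $H_t$ for the sum over all users, and suppose that $H_t(\alpha)\ge48K$. Call a group *poor* if its own sum is below $6$.

For a fixed set of $q=\lceil K/4\rceil$ groups, the combined sum has mean at least $48q$. By (A2), all of them are poor with probability at most $e^{-6q}$. Thus at least $K/4$ groups are poor with probability at most $2^Ke^{-3K/2}\le e^{-K/10}$.

Given the assignment, the groups are independent. The probability that at least $K/4$ groups that are not poor have error above $384\alpha$ is at most $2^K25^{-K/4}\le e^{-K/10}$.

With probability at least $1-2e^{-K/10}\ge1-\delta$, more than half of the reports are therefore within $384\alpha$ of $\mu$, and so is their median.

*Rescaling.* By (A4) and $J\ln J\le4L\ln L$, we have $H_t(\alpha/384)\ge c\,D_t(\alpha)$ for an absolute constant $c>0$. Since $K=O(\ln(2/\delta))$, the hypothesis of the theorem with $C$ large enough implies $H_t(\alpha/384)\ge48K$. Apply the preceding argument at $\alpha/384$. ∎

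## E Lower bounds

### E.1 Proof of Theorem 5.1

Write $m_u=m_u(t)$. Let $P_0$ and $P_1$ be the laws of the data for $\mu_0=1/2$ and $\mu_1=1/2+3\alpha$. Let $f(x)$ be the probability that the estimate on data $x$ exceeds $1/2+3\alpha/2$. Then $\mathbb E_{P_0}f\le\delta$ and $\mathbb E_{P_1}f\ge1-\delta$.

The function $g=\ln(f+\delta)$ changes by at most $\varepsilon$ when one user changes. Concavity of the logarithm gives $g\ge(1-f)\ln\delta$, so $\mathbb E_{P_1}g\ge\delta\ln\delta$.

We have $\mathrm{KL}(\mathrm{Ber}(\mu_1)\|\mathrm{Ber}(\mu_0))\le36\alpha^2$. Call $u$ *light* if $\alpha\sqrt{m_u}\le\varepsilon$, and *heavy* otherwise. Let $P_*$ give mean $\mu_1$ to the light users and mean $\mu_0$ to the heavy users.

Couple $P_1$ and $P_*$ optimally, user by user. With Pinsker's inequality, this gives
$$
\mathbb E_{P_1}g\le\mathbb E_{P_*}g+\varepsilon\sum_{u\text{ heavy}}\min\{1,\alpha\sqrt{18m_u}\}.
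$$
By (A3),
$$
\mathbb E_{P_*}g\le36\sum_{u\text{ light}}m_u\alpha^2+\ln(2\delta).
$$
The summand in the theorem equals $m_u\alpha^2$ for light users and $\varepsilon\min\{1,\alpha\sqrt{m_u}\}$ for heavy users. So $36$ times the sum in the theorem is at least
$$
(1-\delta)\ln(1/\delta)-\ln2\ \ge\ \tfrac14\ln(1/\delta).\qquad∎
$$

### E.2 Proof of Theorem 5.2

Draw $\mu$ uniformly from $[0,1]$. Let $x_i^{(u)}$ be the $i$-th sample of user $u$, and set
$$
\lambda_j=\frac1{2^j\beta_j},\qquad T_j=\sin\frac{\hat\mu_{t_j}-\mu}{2\beta_j},\qquad 
Z_{uj}=2^{-j}\sum_{i\le4^j}(x_i^{(u)}-\mu),\qquad F_u=\sum_j\lambda_jT_jZ_{uj}.
$$

*Accuracy forces correlation.* The probability mass function $p_\mu$ of the first $t_j$ samples satisfies
$$
\mu(1-\mu)\,\partial_\mu p_\mu=2^jp_\mu\sum_uZ_{uj}.
$$
The estimate $\hat\mu_{t_j}$ depends only on these samples and the algorithm's coins. Integrate by parts in $\mu$. The boundary terms vanish, and
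$$
2^j\sum_u\mathbb E[T_jZ_{uj}]=\frac1{2\beta_j}\mathbb E\Big[\mu(1-\mu)\cos\frac{\hat\mu_{t_j}-\mu}{2\beta_j}\Big]-\mathbb E[(1-2\mu)T_j].
$$
For each $\mu$, the cosine has expectation at least $\frac34\cos\frac12-\frac14\ge0.4$. Also, $\mathbb E[\mu(1-\mu)]=1/6$ and $\mathbb E|1-2\mu|=1/2$. Therefore
$$
\sum_u\mathbb E[T_jZ_{uj}]\ge\lambda_j/30-2^{-j-1}.
$$
Multiply by $\lambda_j$, sum over $j$, and apply Cauchy–Schwarz to the last term:
$$
\sum_u\mathbb EF_u\ge\|\lambda\|_2^2/30-\|\lambda\|_2. \tag{14}
$$

*Privacy limits correlation.* Rerun the algorithm with the samples of user $u$ replaced by fresh $\mathrm{Ber}(\mu)$ samples. Define $F_u'$ from the new outputs and the original $Z_{uj}$.

Given $\mu$, the new outputs are independent of $(Z_{uj})_j$. This vector is centered, with covariances $\mu(1-\mu)2^{-|i-j|}$. Hence
$$
\mathbb EF_u'=0,\qquad \mathbb E(F_u')^2\le\tfrac14\sum_{i,j}\lambda_i\lambda_j2^{-|i-j|}\le\tfrac34\|\lambda\|_2^2.
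$$
Condition on $\mu$ and on both streams. The bound on the Rényi divergence of order $2$ shows that the two output laws have $\chi^2$-divergence at most $e^{\varepsilon^2}-1\le3\varepsilon^2$. Apply Cauchy–Schwarz under this conditioning and then average, to get
$$
\mathbb EF_u\le\mathbb EF_u'+\sqrt{3\varepsilon^2\,\mathbb E(F_u')^2}\le\tfrac32\varepsilon\|\lambda\|_2.
$$
Together with (14), this gives $\|\lambda\|_2\le30+45n\varepsilon$, which proves the first claim.

If $n\varepsilon\ge1$, then $\|\lambda\|_2\le90n\varepsilon$. At least half of the indices therefore satisfy $\lambda_j\le90\sqrt2\,n\varepsilon/\sqrt\ell$. Since $\sqrt{M_{t_j}}/t_j=1/(2^jn)$, the second claim follows. ∎
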